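\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A short convergence proof for the block proximal iteratively reweighted algorithm with extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Zhang and Yang that the block proximal iteratively reweighted algorithm with extrapolation converges under the Kurdyka--{\L}ojasiewicz (KL) property. The distance travelled in a fixed number of iterations is bounded by the decrease of one scalar potential, so convergence follows by telescoping. The proof does not need their assumption that the objective values decrease. The same estimate gives the linear and sublinear rates and covers the $\ell_p$ variant of the algorithm.
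\end{abstract}

\noindent\textbf{Keywords:} Iterative reweighting; Inertial block methods; Kurdyka--{\L}ojasiewicz property

\section{Introduction}

Let $s_1,\dots,s_m$ be a partition of $\{1,\dots,n\}$ into blocks, and consider the problem
\begin{equation}\label{problem}
\min_{x\in\mathbb R^n}\ F(x):=f(x)+\lambda\sum_{j=1}^n h(g(x_j)),\qquad \lambda>0,
\end{equation}
under the following hypotheses.

\begin{assumption}\label{A1}
\begin{enumerate}[\rm(i)]
\item $f$ is continuously differentiable. Each $\nabla_{s_i}f$ is Lipschitz in $x_{s_i}$ when the other blocks are fixed, with a constant taken from a fixed interval $[\ell,L]\subset(0,\infty)$.
\item $g:\mathbb R\to[0,\infty)$ is convex.
\item $h:{\rm Im}(g)\to[0,\infty)$ is concave and differentiable, and $h'$ is positive and $L_h$-Lipschitz.
\item $F$ is coercive.
\end{enumerate}
\end{assumption}

Least squares with a logarithmic or smoothed $\ell_p$ penalty is a typical instance. Zhang and Yang \cite{ZY} introduced the block proximal iteratively reweighted algorithm with extrapolation (BPIREe) for \eqref{problem}. Their main result \cite[Theorem 3.7]{ZY} states that the whole sequence converges if the values $F(x^k)$ are nonincreasing, $F$ has the KL property at a limit point, and $\nabla f$ is Lipschitz near that point. After several preparatory lemmas, they refer to the argument of Xu and Yin \cite{XY}. That argument bounds the steps in one window of iterations by those in the preceding window. It resolves the resulting recursion with a lemma on doubly indexed weighted sequences. The rates need another sequence lemma, and the $\ell_p$ variant needs an extension of the first one.

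A second approach extends the scheme of Attouch, Bolte and Svaiter \cite{ABS} to a Lyapunov function on a larger space. Ochs \cite{Ochs} assumes the KL property for that function. For transfers of the KL property from an objective to a Lyapunov function or its values, see \cite{LP,JLL} and \cite[Proposition 4.2]{GP}. The framework of Hien, Phan and Gillis \cite{HPG} includes reweighted surrogates and essentially cyclic updates. Its convergence theorem requires either restarts or a further restriction on the extrapolation, involving the ratio of the extreme descent constants.

We work instead with a decreasing sequence of numbers $E_k$ and prove that, near the limit point,
\begin{equation}\label{goal}
\sum_{t=k+1}^{k+N}\|x^t-x^{t-1}\|\le \Psi(E_k)-\Psi(E_{k+N})
\end{equation}
for a fixed integer $N$ and an explicit function $\Psi$. This inequality telescopes as it stands. There is no recursion between windows to solve, no lifted function to differentiate, and no uniformization of the KL property. Monotonicity of $F(x^k)$ is not used.

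The proof of \eqref{goal} distinguishes whether or not an objective gap has halved. This device is not new. Merlet and Pierre \cite{MP} used such a distinction for the backward Euler scheme. The closest use we know is by Yang \cite{Yang}, who treats randomized block descent without extrapolation by a two-case argument at a virtual full proximal point. Up to constants, our function $\psi$ below is the function $2\phi(s/2)+\sqrt s$ used there. Windows of iterations appear in \cite{XY,QMM}, and \eqref{goal} is an inequality of Caristi's type \cite{Caristi}. Our contribution is to compare the objective at the \emph{end} of a window with $E_k$ at its \emph{start}. This one comparison handles the extrapolation, the varying stepsizes and the irregular order of the blocks together.

Section 2 fixes the definitions. Section 3 proves convergence and the rates, and corrects a finite termination claim in \cite{ZY}. Section 4 treats $\ell_p$ regularization, and Section 5 concludes.

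\medskip
\noindent\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm, $B_\rho(x)$ for an open ball, $\odot$ for the entrywise product, and $x_b$ for the subvector indexed by $b$. The letter $C$ denotes positive constants that are independent of the iteration and may change from line to line.

\section{Preliminaries}

Let $J:\mathbb R^d\to\mathbb R$ be continuous. A vector $\zeta$ belongs to the Fr\'echet subdifferential $\hat\partial J(x)$ if $J(y)\ge J(x)+\langle\zeta,y-x\rangle+o(\|y-x\|)$. The limiting subdifferential $\partial J(x)$ consists of all limits of vectors $\zeta^k\in\hat\partial J(x^k)$ with $x^k\to x$. The point $x$ is critical if $0\in\partial J(x)$.

\begin{definition}[KL property \cite{ABS}]\label{defKL}
$J$ has the KL property at $x^*$ if there are a neighborhood $U$ of $x^*$, a number $\xi>0$ and a continuous concave function $\phi:[0,\xi)\to[0,\infty)$, with $\phi(0)=0$, $\phi\in C^1(0,\xi)$ and $\phi'>0$, such that
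\begin{equation}\label{KL}
\phi'(J(x)-J(x^*))\,\dist(0,\partial J(x))\ge1
\quad\text{if } x\in U \text{ and } 0<J(x)-J(x^*)<\xi .
\end{equation}
It has exponent $\theta\in[0,1)$ if one can take $\phi(s)=cs^{1-\theta}$ with $c>0$.
\end{definition}

This is the standard definition. The one printed in \cite{ZY} leaves out concavity, although $\phi$ is called concave later in that paper. Appendix A proves the main theorem under that literal reading too. It is not used elsewhere.

Put $w_j(x):=\lambda h'(g(x_j))$. On bounded sets, the finite convex function $g$ is Lipschitz and has bounded subgradients. Hence $F$ and $w$ are Lipschitz on bounded sets.

\begin{lemma}\label{chain}
If $v_j\in\partial g(x_j)$ for every $j$, then $\nabla f(x)+w(x)\odot v\in\hat\partial F(x)$.
\end{lemma}

\begin{proof}
For $x,y$ in a bounded set,
\begin{equation}\label{lower}
\begin{split}
\lambda h(g(y_j))-\lambda h(g(x_j))
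&\ge w_j(x)\big(g(y_j)-g(x_j)\big)-\tfrac{\lambda L_h}{2}\big(g(y_j)-g(x_j)\big)^2\\
&\ge w_j(x)v_j(y_j-x_j)-C(y_j-x_j)^2 .
\end{split}
\end{equation}
Sum over $j$ and add the first-order expansion of $f$.
\end{proof}

\section{Block Proximal Iteratively Reweighted Algorithm with Extrapolation}

At iteration $k\ge1$, BPIREe selects a block $b_k\in\{s_1,\dots,s_m\}$, with Lipschitz constant $L_k\in[\ell,L]$. Let $k^-$ be the previous iteration at which this block was selected, or $0$ if there is none. Write $d^k=x^k-x^{k-1}$, with $d^0=0$ and $L_0=L$. The algorithm forms $\hat x^k=x^{k-1}+\beta_kd^{k^-}$, leaves the other blocks unchanged, and sets
\begin{equation}\label{step}
x^k_{b_k}=\arg\min_y\Big\{\langle\nabla_{b_k}f(\hat x^k),y\rangle+\frac1{2\alpha_k}\|y-\hat x^k_{b_k}\|^2+\sum_{j\in b_k}w_j(x^{k-1})g(y_j)\Big\}.
\end{equation}
As in \cite{ZY}, the parameters satisfy
\begin{equation}\label{param}
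\alpha_k=\frac1{2L_k},\qquad 0\le\beta_k\le\frac\delta6\sqrt{\frac{L_{k^-}}{L_k}},\qquad \delta<1 .
\end{equation}

\begin{assumption}\label{A2}
There is an integer $T$ such that any $T$ consecutive iterations select all the blocks.
\end{assumption}

Assumptions \ref{A1} and \ref{A2} are in force throughout this section. The optimality condition of \eqref{step} gives $v^k_j\in\partial g(x^k_j)$, $j\in b_k$, with
\[
\nabla_jf(\hat x^k)+2L_k(x^k_j-\hat x^k_j)+w_j(x^{k-1})v^k_j=0 .
\]
For $j\notin b_k$ keep $v_j^k=v_j^{k-1}$, starting from any $v^0_j\in\partial g(x_j^0)$. Define
\[
a_k:=\sqrt{L_k}\,\|d^k\|,\qquad u^k:=\big(\nabla f(x^{k-1})+w(x^{k-1})\odot v^k\big)_{b_k}.
\]
Then $u^k+2L_kd^k_{b_k}=\big(\nabla f(x^{k-1})-\nabla f(\hat x^k)+2L_k(\hat x^k-x^{k-1})\big)_{b_k}$, so \eqref{param} gives
\begin{equation}\label{residual}
\|u^k+2L_kd^k_{b_k}\|\le3L_k\beta_k\|d^{k^-}\|\le\tfrac12\sqrt{L_k}\,a_{k^-}.
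\end{equation}
The next two lemmas both come from this estimate. Let $P_k$ be the set of iterations $t\in\{1,\dots,k\}$ that are the latest update of their block up to time $k$. Thus $P_k\subset(k-T,k]$. Set
\[
E_k:=F(x^k)+\frac14\sum_{t\in P_k}a_t^2 .
\]

\begin{lemma}\label{descent}
We have $E_{k-1}-E_k\ge a_k^2$. Consequently $\{x^k\}$ is bounded, $a_k\to0$, and $E_k\downarrow F(x^*)$ for every limit point $x^*$.
\end{lemma}

\begin{proof}
By concavity of $h$ and convexity of $g$,
\[
\lambda h(g(x^k_j))-\lambda h(g(x_j^{k-1}))\le w_j(x^{k-1})\big(g(x_j^k)-g(x_j^{k-1})\big)\le w_j(x^{k-1})v_j^kd_j^k .
\]
Also $f(x^k)-f(x^{k-1})\le\langle\nabla f(x^{k-1}),d^k\rangle+\frac12a_k^2$ by Assumption \ref{A1}(i). Adding these and using \eqref{residual}, we get
\begin{equation}\label{decrease}
F(x^k)-F(x^{k-1})\le\langle u^k,d^k_{b_k}\rangle+\tfrac12a_k^2
\le-\tfrac32a_k^2+\tfrac12a_ka_{k^-}\le-\tfrac54a_k^2+\tfrac14a_{k^-}^2 .
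\end{equation}
Since $P_k=(P_{k-1}\setminus\{k^-\})\cup\{k\}$, this is the first claim. Now $F(x^k)\le E_k\le E_0$, so coercivity bounds $\{x^k\}$, and $E_k$ has a finite limit. Hence $a_k\to0$ and $E_k-F(x^k)\to0$. By continuity of $F$, the limit is $F(x^*)$.
\end{proof}

Put $N:=2T$, $S_k:=a_{k+1}+\dots+a_{k+N}$ and $\zeta^k:=\nabla f(x^k)+w(x^k)\odot v^k$. By Lemma \ref{chain}, $\zeta^k\in\hat\partial F(x^k)$.

\begin{lemma}\label{subgrad}
Let $\nabla f$ be Lipschitz on a ball $B$. Then $\|\zeta^{k+N}\|\le CS_k$ whenever $x^k,\dots,x^{k+N}\in B$.
\end{lemma}

\begin{proof}
Fix a block $b$, and let $t\in P_{k+N}$ be its latest update. Then $t>k+T$, so $t^->k$, and \eqref{residual} gives $\|u^t\|\le2\sqrt L\,S_k$. Since $v_b^{k+N}=v_b^t$,
\[
\zeta_b^{k+N}-u^t=\Big(\nabla f(x^{k+N})-\nabla f(x^{t-1})+\big(w(x^{k+N})-w(x^{t-1})\big)\odot v^t\Big)_b .
\]
The right side has norm at most $C\|x^{k+N}-x^{t-1}\|\le CS_k$. Sum over the blocks.
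\end{proof}

The following lemma contains the whole KL argument. We state it for a general sequence in order to reuse it in Section 4.

\begin{lemma}\label{key}
Let $J$ be continuous and have the KL property at a limit point $z^*$ of $\{z^k\}$, with $J(z^*)=0$. Let $E_k\downarrow0$ and put $D_k:=\sqrt{E_k-E_{k+N}}$. Suppose there are $c_1,\rho>0$ such that, for all large $k$ with $z^k\in B_\rho(z^*)$,
\begin{enumerate}[\rm(a)]
\item $\sum_{t=k+1}^{k+N}\|z^t-z^{t-1}\|\le c_1D_k$;
\item $0\le E_k-J(z^{k+N})\le2D_k^2$;
\item $\dist(0,\partial J(z^{k+N}))\le c_1D_k$.
\end{enumerate}
Then $\{z^k\}$ has finite length and converges to $z^*$. With $\psi(s):=2c_1\phi(s/2)+4\sqrt s$, all large $k$ satisfy
\begin{equation}\label{two}
\|z^k-z^*\|\le c_1\psi(E_k),\qquad\text{and}\qquad \psi'(E_k)D_k\ge1\ \text{ if }E_k>0 .
\end{equation}
\end{lemma}

\begin{proof}
Shrink $\rho$ so that $B_{2\rho}(z^*)\subset U$. Let $k$ be large and $z^k\in B_\rho(z^*)$. Then $z^{k+N}\in U$ by (a), and $J(z^{k+N})\le E_k<\xi$. Suppose that $E_k>0$.
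\begin{itemize}
\item If $J(z^{k+N})\ge E_k/2$, then \eqref{KL}, (c) and concavity of $\phi$ give $1\le c_1\phi'(E_k/2)D_k$.
\item If $J(z^{k+N})<E_k/2$, then (b) gives $1\le2D_k/\sqrt{E_k}$.
\end{itemize}
In both cases $1\le\psi'(E_k)D_k$. Multiplying by $D_k$ and using concavity of $\psi$, we obtain
\begin{equation}\label{telescope}
D_k\le\psi'(E_k)(E_k-E_{k+N})\le\psi(E_k)-\psi(E_{k+N}).
\end{equation}
If $E_k=0$, both ends of \eqref{telescope} vanish. In either event, (a) yields
\[
\|z^{k+N}-z^*\|+c_1\psi(E_{k+N})\le\|z^k-z^*\|+c_1\psi(E_k).
\]
Since $z^*$ is a limit point, the right side is less than $\rho$ for some large $k=K$. By induction, $z^K,z^{K+N},z^{K+2N},\dots$ all lie in $B_\rho(z^*)$. Summing (a) and \eqref{telescope} over these indices gives
\[
\sum_{t>K}\|z^t-z^{t-1}\|\le c_1\psi(E_K).
\]
So the sequence converges, necessarily to $z^*$. Every large index can therefore serve as $K$, which proves \eqref{two}.
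\end{proof}

\begin{theorem}[Global convergence]\label{main}
Let $\{x^k\}$ be generated by BPIREe under Assumptions \ref{A1} and \ref{A2}, and let $x^*$ be a limit point. Suppose that $F$ has the KL property at $x^*$ and that $\nabla f$ is Lipschitz near $x^*$. Then
\[
\lim_{k\to\infty}x^k=x^*,\qquad \sum_{k\ge1}\|x^k-x^{k-1}\|<\infty,\qquad 0\in\partial F(x^*).
\]
\end{theorem}

\begin{proof}
Add a constant to $f$ so that $F(x^*)=0$, and let $\nabla f$ be Lipschitz on $B_{2\rho}(x^*)$. We apply Lemma \ref{key} with $J=F$ and $z^k=x^k$. By Lemma \ref{descent}, $E_k\downarrow0$ and $\sum_{t=k+1}^{k+N}a_t^2\le D_k^2$. Hence $S_k\le\sqrt N D_k$, which gives (a). Condition (b) holds because
\[
0\le E_k-F(x^{k+N})=D_k^2+\frac14\sum_{t\in P_{k+N}}a_t^2\le\frac54D_k^2 .
\]
If $k$ is large and $x^k\in B_\rho(x^*)$, then $x^k,\dots,x^{k+N}\in B_{2\rho}(x^*)$, so Lemma \ref{subgrad} gives (c). Thus $x^k\to x^*$ with finite length. Finally $\zeta^k\to0$ by Lemma \ref{subgrad}, so $0\in\partial F(x^*)$.
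\end{proof}

\begin{theorem}[Convergence rate]\label{rate}
In Theorem \ref{main}, suppose that the KL property holds with exponent $\theta$.
\begin{enumerate}[\rm(i)]
\item If $\theta=0$, then $F(x^k)\le F(x^*)$ for all large $k$, with equality if $\{F(x^k)\}$ is nonincreasing.
\item If $\theta\in[0,\frac12]$, then $\|x^k-x^*\|\le C\alpha^k$ for some $\alpha\in(0,1)$ and all $k$.
\item If $\theta\in(\frac12,1)$, then $\|x^k-x^*\|\le Ck^{-\frac{1-\theta}{2\theta-1}}$ for all $k\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\theta=0$ and large $k$, \eqref{KL} forces $\|\zeta^k\|\ge1/c$ whenever $F(x^k)>F(x^*)$. As $\zeta^k\to0$, (i) follows.

For the rest, keep $F(x^*)=0$ and put $\vartheta=\max\{\theta,\frac12\}$. We may assume that every $E_k$ is positive, since otherwise $x^k=x^*$ eventually. For small $s$ we have $\psi(s)\le Cs^{1-\vartheta}$ and $\psi'(s)\le Cs^{-\vartheta}$. So \eqref{two} gives $\kappa\in(0,1)$ such that, for large $k$,
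\[
\|x^k-x^*\|\le CE_k^{1-\vartheta},\qquad E_k-E_{k+N}\ge\kappa E_k^{2\vartheta}.
\]
If $\vartheta=\frac12$, then $E_{k+N}\le(1-\kappa)E_k$, which gives (ii). Otherwise let $q=2\theta-1>0$. By convexity of $s^{-q}$,
\[
E_{k+N}^{-q}-E_k^{-q}\ge qE_k^{-q-1}(E_k-E_{k+N})\ge q\kappa .
\]
Hence $E_k\le Ck^{-1/q}$, which gives (iii). Enlarging $C$ covers the initial indices.
\end{proof}

\begin{remark}
For $\theta=0$, \cite[Theorem 3.8(i)]{ZY} asserts that $x^k=x^*$ eventually. This can fail, because extrapolation may keep the iterates moving within a set of minimizers. Take $n=\lambda=1$, $h(t)=t$, $g(x)=\max\{|x|-1,0\}$ and $f=\frac12g^2$, with $L_k=1$, $\beta_k=\frac1{12}$ and $x^0=\frac32$. Then $x^1=1$ and $x^k=\hat x^k$ for $k\ge2$, so
\[
x^k=\frac{21+12^{1-k}}{22}\qquad(k\ge1).
\]
The values $F(x^k)$ are nonincreasing. Since $|F'|\ge1$ wherever $F>0$, the KL property holds everywhere with $\phi(s)=s$. Yet the sequence never reaches its limit. Parts (i) and (ii) above replace that assertion.
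\end{remark}

\section{$\ell_p$ regularization problem}

For $0<p<1$, let
\[
F(x,\varepsilon):=f(x)+\lambda\sum_{j=1}^n(|x_j|+\varepsilon_j^2)^p,\qquad w_j(x,\varepsilon):=\lambda p(|x_j|+\varepsilon_j^2)^{p-1}.
\]
The BPIREe-$\ell_p$ algorithm of \cite{ZY} starts from a positive vector $\varepsilon^0$ and a number $\mu\in(0,1)$. It performs \eqref{step} with $g=|\cdot|$ and weights $w_j(x^{k-1},\varepsilon^{k-1})$, and then chooses
\[
\varepsilon_j^k=\varepsilon_j^{k-1}\ \text{ if }x_j^k=0,\qquad 0<\varepsilon_j^k\le\sqrt\mu\,\varepsilon_j^{k-1}\ \text{ if }x_j^k\ne0 .
\]
This rule may be applied to all $j$ or only to $j\in b_k$. We keep Assumptions \ref{A1}(i) and \ref{A2} and the parameters \eqref{param}, and we assume that $F(\cdot,0)$ is coercive. Define $a_k$, $u^k$ and $E_k$ as before, using the new weights and $F(x^k,\varepsilon^k)$. Part (ii) of the next lemma is the support identification property of Wang, Zeng and Wang \cite{WZW}, which we prove here for block updates.

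\begin{lemma}\label{support}
\begin{enumerate}[\rm(i)]
\item The sequence $\{x^k\}$ is bounded, and for some $\kappa>0$,
\[
E_{k-1}-E_k\ge a_k^2+\kappa\big(\|\varepsilon^{k-1}\|^2-\|\varepsilon^k\|^2\big).
\]
\item There are an index set $I$ and $\eta>0$ such that $\varepsilon_I^k\to0$ and, for all large $k$, $|x_j^k|\ge\eta$ for $j\in I$, while $x_j^k=0$ and $\varepsilon_j^k$ is constant for $j\notin I$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The proofs of \eqref{residual} and \eqref{decrease} apply unchanged to $F(\cdot,\varepsilon^{k-1})$. Together with concavity of $s^p$, they give
\[
E_{k-1}-E_k-a_k^2\ge F(x^k,\varepsilon^{k-1})-F(x^k,\varepsilon^k)
\ge\sum_jw_j(x^k,\varepsilon^{k-1})\big((\varepsilon_j^{k-1})^2-(\varepsilon_j^k)^2\big)\ge0 .
\]
Thus $F(x^k,0)\le E_0$. So the iterates are bounded, and these weights have a positive lower bound $\kappa$.

(ii) By \eqref{residual}, $\{u^k\}$ is bounded. If $j\in b_k$ and $x_j^k\ne0$, then $|v_j^k|=1$, so
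\[
w_j(x^{k-1},\varepsilon^{k-1})\le|u_j^k|+|\nabla_jf(x^{k-1})|\le C .
\]
Equivalently, $|x_j^{k-1}|+(\varepsilon_j^{k-1})^2\ge2\eta$ for a fixed $\eta>0$. Let $I$ consist of the coordinates that receive a nonzero value at infinitely many updates. The claim for $j\notin I$ is immediate. For $j\in I$ we have $\varepsilon_j^k\to0$. Hence a late update can give a nonzero value only if the preceding update of that coordinate gave a value of modulus at least $\eta$. Backward induction from arbitrarily late nonzero updates shows that $|x_j^k|\ge\eta$ for all large $k$.
\end{proof}

Let $J(x_I,\varepsilon_I)$ be the reduced function obtained from $F$ by fixing the coordinates outside $I$ at their eventual values.

\begin{theorem}
Let $x^*$ be a limit point of the BPIREe-$\ell_p$ iterates. Suppose that $J$ has the KL property at $(x_I^*,0)$ and that $\nabla f$ is Lipschitz near $x^*$. Then $x^k\to x^*$. If the exponent is $\theta$, the bounds in Theorem \ref{rate}{\rm(ii)} and {\rm(iii)} hold for $\|x^k-x^*\|+\|\varepsilon_I^k\|_1$. If $\theta=0$, then $x^k=x^*$ eventually.
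\end{theorem}

\begin{proof}
If $I=\emptyset$, then $x^k=0$ eventually. Otherwise put $z^k=(x_I^k,\varepsilon_I^k)$ and $z^*=(x_I^*,0)$, and normalize $J(z^*)=0$. As in Lemma \ref{descent}, $E_k\downarrow0$. Each $\varepsilon_j$ with $j\in I$ contracts in every late window, so Lemma \ref{support}(i) gives
\[
D_k^2\ge\sum_{t=k+1}^{k+N}a_t^2+\kappa(1-\mu)\|\varepsilon_I^k\|^2
\]
for large $k$. This yields (b) of Lemma \ref{key} as before. It also yields (a), because the total remaining movement of $\varepsilon_I$ is at most $\|\varepsilon_I^k\|_1$.

Near $z^*$, the function $J$ is $C^1$ and the weights $w_j$, $j\in I$, are Lipschitz in $z$, since $|x_j^*|\ge\eta$. The identity in the proof of Lemma \ref{subgrad}, restricted to $I$, therefore gives $\|\nabla_{x_I}J(z^{k+N})\|\le C(S_k+\|\varepsilon_I^k\|)$. Together with $\partial J/\partial\varepsilon_j=2\varepsilon_jw_j$, this proves (c). Lemma \ref{key} gives $z^k\to z^*$, and the rates follow from \eqref{two} as in Theorem \ref{rate}.

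Finally, $\nabla J(z^*)=0$, while $J(x_I^*,\varepsilon_I)>0$ for $\varepsilon_I\ne0$. So $\theta=0$ is impossible when $I\ne\emptyset$.
\end{proof}

\section{Conclusions}

Over $2T$ iterations of BPIREe, the decrease of $E_k$ controls the distance travelled, the final subgradient, and the gap between $E_k$ and the final objective value. These three bounds turn the KL inequality into a telescoping estimate. Convergence and its rates follow for both versions of the algorithm, with the original parameters and without a monotonicity safeguard.

\appendix
\section{Appendix: The KL property without concavity}

Suppose that $\phi$ in \eqref{KL} is only nonnegative and $C^1$ on $(0,\xi)$, with $\phi(0)=0$ and $\phi'>0$. We show that Theorem \ref{main} still holds if $F_k:=F(x^k)$ is nonincreasing, as is assumed in \cite{ZY}. We combine a standard derivation of an error bound from the KL inequality (compare \cite{BDLM}) with the usual summation argument \cite{ABS,XY}.

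\begin{proof}
Normalize $F(x^*)=0$, so that $F_k\downarrow0$. Subtracting $\phi(0+)$ on $(0,\xi)$ makes $\phi$ continuous at $0$. Then $\Delta_k:=\phi(F_k)-\phi(F_{k+1})\to0$. Choose $\rho$ so that the closure $B$ of $B_{2\rho}(x^*)$ lies in $U$, with $F<\xi$ and $\nabla f$ Lipschitz on $B$.

Let $k$ be large and $x^k\in B_\rho(x^*)$. Let $y$ minimize
\[
\phi\big(\max\{F(y),F_{k+1}\}\big)+\tfrac12\|y-x^k\|
\]
over $B$. Comparison with $x^k$ gives $\|y-x^k\|\le2\Delta_k$, so $y$ is interior to $B$.

We claim that $F(y)\le F_{k+1}$. Otherwise $y$ locally minimizes $\phi\circ F+\frac12\|\cdot-x^k\|$. At a local minimizer of a sum of two locally Lipschitz functions, zero lies in the sum of their limiting subdifferentials \cite[Theorem 10.1 and Exercise 10.10]{RW}. Also $\partial(\phi\circ F)(y)=\phi'(F(y))\partial F(y)$, because $\phi'$ is positive and continuous. Hence $\phi'(F(y))\dist(0,\partial F(y))\le\frac12$, contradicting \eqref{KL}.

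Now \eqref{lower}, the Lipschitz continuity of $\nabla f$ and Lemma \ref{subgrad} give
\[
F_k-F_{k+1}\le F(x^k)-F(y)\le2\Delta_k\|\zeta^k\|+C\Delta_k^2\le C\Delta_k(S_{k-N}+\Delta_k).
\]
By \eqref{decrease} and Young's inequality,
\[
a_{k+1}\le\tfrac12a_{(k+1)^-}+\sqrt{F_k-F_{k+1}}\le\tfrac12a_{(k+1)^-}+\tfrac1{4N}S_{k-N}+C\Delta_k .
\]
Suppose that $K$ is large and $x^K,\dots,x^M\in B_\rho(x^*)$, and sum over $K\le k\le M$. The indices $(k+1)^-$ are distinct and lie in $(K-N,M]$, and each $a_t$ occurs in at most $N$ of the sums $S_{k-N}$. The first two terms on the right therefore contribute at most $\frac34\sum_{t=K-N+1}^Ma_t$. It follows that
\[
\sqrt\ell\sum_{t=K+1}^{M+1}\|d^t\|\le\sum_{t=K+1}^{M+1}a_t\le R_K:=3S_{K-N}+4C\phi(F_K).
\]
Since $R_K\to0$, we can choose a large $K$ with $\|x^K-x^*\|+R_K/\sqrt\ell<\rho$. By induction on $M$, all later iterates lie in $B_\rho(x^*)$, and the last bound holds for every $M$. So $x^k\to x^*$ with finite length, and $\zeta^k\to0$ gives $0\in\partial F(x^*)$.
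\end{proof}

\end{document}
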